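\documentclass[lettersize,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}
\allowdisplaybreaks

\begin{document}

\title{An Exact Local Convergence Condition for Operator Splitting Load-side Frequency Control with Nonsmooth Cost Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed proximal primal-dual (DPPD) algorithm of Wang, Liu, Cao and Chow solves optimal load control problems with nonsmooth costs. Its convergence theorem assumes a strong convexity modulus above one, particular stepsizes, and a line flow equation that differs from the physical one. This paper addresses all three restrictions for linearized damped networks with constant injections, bounded load ranges and an optimal primal-dual pair. First, we prove that DPPD converges globally for all convex costs and all positive stepsizes. Second, when its controller is connected to the swing equations, we prove global convergence under two explicit inequalities on the parameters of each generator bus. These inequalities are exact as a local condition: any parameters that violate them cause a sustained oscillation in some four-bus network whose other buses satisfy them. For the original algorithm, and for the physical loop under strict inequalities, the residual is $o(1/\sqrt t)$. It is $o(1/t)$ if the smooth costs are strongly convex, and it decays exponentially if the costs are piecewise linear-quadratic. Load and line limits are included throughout.
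\end{abstract}

\section{Introduction}
Controllable loads can help a power system restore its nominal frequency after a disturbance. Optimal load control (OLC) asks them to do so at least cost, within load and line limits, and with communication between neighbors only. Tiered prices and storage make the costs nonsmooth, and often not strongly convex.

The work closest to ours falls into two groups. The first regards the swing equations as part of a primal-dual method. Zhao et al.\ \cite{zhao} treated primary control, and Mallada et al.\ \cite{mallada} added virtual flows to restore the frequency and enforce line limits. Chen et al.\ \cite{chen} proved convergence for differentiable strictly convex costs, with an exponential rate for smooth strongly convex costs when the limits are dropped. Nonsmooth strictly convex costs were handled in \cite{zwang} by a differential inclusion.

The second group uses proximal operators to obtain continuous vector fields \cite{dhingra,wei}. For the proximal augmented Lagrangian flow, Ozaslan et al.\ \cite{ozaslan} proved convergence under convexity, and semi-global exponential stability for a class of structured costs when the dual gain is small; see also \cite{tang}. Wang, Liu, Cao and Chow \cite{source} brought the double proximal construction of \cite{wei} to OLC. Their DPPD algorithm keeps each load within its limits at all times, and evaluates the proximal operators of the limits and of the nonsmooth cost separately. It is not the flow studied in \cite{ozaslan}.

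The main theorem of \cite{source} gives global convergence of DPPD when the smooth costs are $\beta$-strongly convex with $\beta>1$, the splitting parameter $\kappa$ lies in $(0,1)$, and the stepsizes take prescribed values $1$ or $1/2$. The accompanying rate is $O(1/\sqrt t)$ along a sequence of times, and a linear rate is left open. Moreover, DPPD places derivative feedback in the line flow equation as well as in the load controller. A transmission line cannot implement this term, so the theorem does not decide whether the controller works on the swing equations.

Our contributions are as follows.

1) DPPD converges for all convex costs, all $\kappa>0$ and all positive stepsizes, provided an optimal primal-dual pair exists (Theorem \ref{th:main}).

2) On the swing equations the same conclusion holds if each bus satisfies
\begin{equation}\label{cond}
M_i\rho_{d_i}\le4,\qquad
\beta_i\ge\kappa\rho_{\eta_i}M_i+\tfrac14\rho_{\mu_i}^2M_i^2 .
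\end{equation}
Here $M_i$ is the inertia, $\beta_i$ is the convexity modulus of the smooth cost, and the $\rho$'s are local stepsizes. No weaker condition on these parameters works for all networks and damping coefficients (Theorem \ref{th:nec}). The hypotheses of \cite{source} do not suffice on the swing equations (Section \ref{sec:case}).

3) The subsequential rate becomes $o(1/\sqrt t)$ at all times, $o(1/t)$ for strongly convex smooth costs, and exponential for piecewise linear-quadratic costs (Theorem \ref{th:rate}). On the swing equations these rates hold when \eqref{cond} is strict at the generator buses.

The proofs draw on several known ideas. Lemma \ref{lem:pair} is a first-order, time-domain form of the O'Shea--Zames--Falb inequality \cite{zf}; convex storage functions for such inequalities appear in \cite{scherer}. Descent of gap functions goes back to Fukushima \cite{fukushima}, and passivity of differentiated signals is used in \cite{fox}. That a nonpassive device can be destabilized by a passive environment is classical \cite{colgate}, but here the environment must itself be a DPPD network. Local small-signal certificates for power systems are developed in \cite{pates,hallinan}. Condition \eqref{cond} concerns global convergence with saturation, kinks and congestion.

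Section II collects preliminaries, and Sections III and IV describe the model and the algorithm. Section V states the results, Section VI treats an example, and Section VII concludes. The longer proofs are in the Appendix.

\emph{Notations}: $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and $[\cdot]_+$ is the componentwise positive part. A parameter written without its bus or line index denotes the corresponding diagonal matrix. The imaginary unit is $\mathrm j$.

\section{Preliminaries}
\subsection{Convex Analysis}
Let $\varphi$ be a closed proper convex function on $\R$ with conjugate $\varphi^*$. Its Fenchel--Young gap
\[G(a,b)=\varphi(a)+\varphi^*(b)-ab\]
is nonnegative, and vanishes exactly when $b\in\partial\varphi(a)$. If $\hat b\in\partial\varphi(\hat a)$, expansion gives
\begin{equation}\label{gap}
G(a,\hat b)+G(\hat a,b)=G(a,b)+(a-\hat a)(b-\hat b).
\end{equation}
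We call $\varphi$ piecewise linear-quadratic (PLQ) if its domain is a finite union of closed intervals, on each of which it is a polynomial of degree at most two.

We use the following case of Robinson's theorem \cite{robinson}. If $F:\R^N\to\R^N$ is continuous and piecewise affine with $F^{-1}(0)\ne\emptyset$, there are $K,\epsilon>0$ such that
\begin{equation}\label{rob}
\|F(z)\|\le\epsilon\ \Longrightarrow\ \operatorname{dist}(z,F^{-1}(0))\le K\|F(z)\|.
\end{equation}

\subsection{Proximal Operator}
The point $w=\prox_\varphi(x)$ is characterized by $x-w\in\partial\varphi(w)$. The map $\prox_\varphi$ is nondecreasing and $1$-Lipschitz, and it is piecewise affine when $\varphi$ is PLQ. The Moreau envelope $\operatorname{env}_\varphi(x)=\min_w\{\varphi(w)+\frac12(x-w)^2\}$ is convex, with $1$-Lipschitz derivative $x-\prox_\varphi(x)$.

\section{System Model and Problem Statement}
\subsection{Power network model}
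The network is a connected graph with $n$ buses and incidence matrix $C$. Let $B$ be the diagonal matrix of positive susceptances, and put $L=CBC^T$. The linearized swing equations are
\begin{equation}\label{swing}
M\dot\omega=P^{in}-d-D\omega-CP,\qquad \dot P=BC^T\omega .
\end{equation}
Here $\omega$ is the frequency deviation, $P$ the line flow, $d$ the controllable load and $P^{in}$ a constant injection. All damping coefficients $D_i$ are positive. Generator buses have $M_i>0$. Load buses have $M_i=0$, and there the first equation determines $\omega_i$ algebraically.

\subsection{Problem statement}
Bus $i$ has cost $f_{i,0}+f_{i,1}+f_{i,2}$, and we write $f_j(d)=\sum_if_{i,j}(d_i)$. To express the line limits, let $A=\mathrm{col}\{BC^T,-BC^T\}$ and $P^{\lim}=\mathrm{col}\{\overline P,-\underline P\}$. The OLC problem is
\begin{equation}\label{olc}
\begin{aligned}
\min_{d,\hat\theta}\quad&f_0(d)+f_1(d)+f_2(d)\\
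\text{s.t.}\quad&d=P^{in}-L\hat\theta,\qquad A\hat\theta\le P^{\lim}.
\end{aligned}
\end{equation}

\textbf{\emph{Assumption 1}} (Convexity): Each $f_{i,0}:\R\to\R$ is differentiable, and $f_{i,0}(d_i)-\beta_id_i^2/2$ is convex for some $\beta_i\ge0$. Each $f_{i,1}$ is the indicator of a nonempty compact interval $\Omega_i$. Each $f_{i,2}$ is closed, proper and convex.

\textbf{\emph{Assumption 2}} (Solvability): The Karush--Kuhn--Tucker system
\begin{equation}\label{kkt}
\begin{gathered}
y\in\partial f_2(d),\qquad \mu-\nabla f_0(d)-y\in\partial f_1(d),\\
L\mu=A^T\nu,\qquad d=P^{in}-L\hat\theta,\\
\nu=[\nu+A\hat\theta-P^{\lim}]_+
\end{gathered}
\end{equation}
has a solution.

\begin{remark}
We allow $\beta_i=0$, and $\nabla f_0$ need not be locally Lipschitz. Neither the minimizer nor the multipliers need be unique. If $f_2$ is finite-valued, Assumption 2 amounts to feasibility, since the constraints are polyhedral and the $\Omega_i$ are compact.
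\end{remark}

\section{Algorithm Design}
\subsection{Reformulation}
As in \cite{mallada,source}, $\hat\theta$ is a virtual phase angle held by the controller. We replace the tracking variable $\eta$ of \cite{source} by $y=-\kappa\eta$, and put $k_i=\kappa\rho_{\eta_i}$. Define
\begin{gather*}
u_1=P^{in}-d-D\omega-CP,\qquad u_2=P^{in}-d-L\hat\theta,\\
v=\mu+u_2,\quad p=[\nu+A\hat\theta-P^{\lim}]_+,\quad u_3=p-\nu .
\end{gather*}

\subsection{DPPD Algorithm}
For $\sigma\in\{0,1\}$, $\kappa>0$ and positive stepsizes, consider
\begin{subequations}\label{dppd}
\begin{align}
\dot y&=k\,[d-\prox_{f_2}(d+y)],\label{ey}\\
\dot d&=\rho_d[\prox_{f_1}(d-\nabla f_0(d)-y+\omega+u_1+v)-d],\label{ed}\\
\dot{\hat\theta}&=\rho_\theta(Lv-A^Tp),\label{eth}\\
\dot\mu&=\rho_\mu u_2,\qquad \dot\nu=\rho_\nu u_3,\label{edual}\\
M\dot\omega&=u_1,\qquad \dot P=\rho_PC^T(\omega+\sigma u_1).\label{egrid}
\end{align}
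\end{subequations}
With $\sigma=1$ and $M_i=1/\rho_{\lambda_i}$, this is the algorithm of \cite{source}. With $\sigma=0$ and $\rho_P=B$, equation \eqref{egrid} is \eqref{swing}, so \eqref{dppd} is the same controller in closed loop with the physical network.

The state $z$ consists of $y,d,\hat\theta,\mu,\nu,P$ and the $\omega_i$ with $M_i>0$. Write \eqref{dppd} as $\dot z=F(z)$. The field $F$ is continuous, and it is globally Lipschitz apart from its dependence on $\nabla f_0$. That dependence makes $\dot d_i$ nonincreasing in $d_i$. Hence $(F(z)-F(z'))^T(z-z')\le K\|z-z'\|^2$ for some $K$. By Peano's theorem and Gronwall's inequality, each initial state has a unique $C^1$ solution on $[0,\infty)$. Comparing a solution with its time shifts gives
\begin{equation}\label{speed}
\|\dot z(t)\|\le e^{K(t-s)}\|\dot z(s)\|,\qquad s\le t .
\end{equation}

\section{Optimality and Convergence Analysis}
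\subsection{Optimality}
The equilibria do not depend on $\sigma$ and were identified in \cite{source}. We include the short argument.

\begin{theorem}\label{th:opt}
Under Assumption 1, $z$ is an equilibrium of \eqref{dppd} if and only if $\omega=0$, $CP=L\hat\theta$ and \eqref{kkt} holds. In that case $(d,\hat\theta)$ solves \eqref{olc}.
\end{theorem}
\begin{IEEEproof}
We have $C^T\omega=\rho_P^{-1}\dot P-\sigma C^Tu_1$ and $\mathbf 1^TD\omega=\mathbf 1^T(u_2-u_1)$. Since the graph is connected, there is a constant $K$ with
\begin{equation}\label{res}
\|\omega\|+\|u_1\|+\|u_2\|+\|u_3\|\le K\|\dot z\| .
\end{equation}
Thus these four vectors vanish at an equilibrium, and \eqref{ey}--\eqref{edual} reduce to \eqref{kkt}. The converse follows by substitution.
\end{IEEEproof}

Suppose that $\rho_P=B$ and that $P(0)$ lies in the range of $BC^T$, as physical flows do. Then $P$ stays in that range. A limiting equilibrium therefore has $P=BC^T\hat\theta$, and the actual flows obey the line limits there.

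\subsection{Convergence}
The analysis in \cite{source} uses strong convexity to absorb the lag between $y$ and a subgradient of $f_2$. We measure each such lag by a Fenchel--Young gap and control it through time derivatives.

\begin{lemma}\label{lem:pair}
Let $\hat a,\hat b$ be continuous functions on $[0,\infty)$ of at most polynomial growth, with $\hat b\in\partial\varphi(\hat a)$. Let $\tau_a,\tau_b\ge0$, and let $a,b$ be locally absolutely continuous with
\[a+\tau_a\dot a=\hat a,\qquad b+\tau_b\dot b=\hat b .\]
Let $a^\circ,b^\circ$ solve the same equations with initial values $\hat a(0),\hat b(0)$, and put
\[\gamma=G(a^\circ,b^\circ),\qquad \Gamma=G(a^\circ,\hat b)+G(\hat a,b^\circ).\]
Then $\gamma$ and $\Gamma$ are finite. There are $c,c_1,c_2>0$, depending only on $\tau_a,\tau_b$, such that for $b^*\in\partial\varphi(a^*)$ and $0\le s\le t$,
\begin{gather}
(a(t)-a^*)(b(t)-b^*)\ge-\gamma(t)-O(e^{-ct}),\label{pair0}\\
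\int_s^t\dot a\dot b\ge c_1[\gamma]_s^t+c_2\int_s^t(\gamma+\Gamma)-O(e^{-cs}).\label{pair1}
\end{gather}
The implied constants are uniform for bounded $(a^*,b^*)$.
\end{lemma}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

\begin{theorem}\label{th:main}
Let Assumptions 1 and 2 hold. Suppose that either $\sigma=1$, or $\sigma=0$ and every bus satisfies \eqref{cond}. Then, for every initial state of \eqref{dppd}:

1) $\operatorname{dist}(d_i(t),\Omega_i)\le e^{-\rho_{d_i}t}\operatorname{dist}(d_i(0),\Omega_i)$;

2) the trajectory is bounded;

3) the trajectory converges to a single equilibrium. In particular, $\omega\to0$ and $(d,\hat\theta)$ tends to a solution of \eqref{olc}.
\end{theorem}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

Condition \eqref{cond} is automatic at load buses. At a generator bus with $\beta_i>0$, it can always be met by lowering three local stepsizes. The next theorem shows that it cannot be relaxed.

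\begin{theorem}\label{th:nec}
Let $\sigma=0$ and $\rho_P=B$. Fix $\kappa>0$, $M_1>0$, $\beta_1\ge0$ and stepsizes at bus $1$ that violate at least one inequality in \eqref{cond}. Give this bus $f_{1,0}=\beta_1d_1^2/2$, $f_{1,2}=|d_1|$ and $\Omega_1=[-1,1]$. Then it can be placed in a four-bus network, with suitable positive susceptances and damping coefficients, such that:

1) Assumptions 1 and 2 hold, and the other three buses satisfy \eqref{cond};

2) system \eqref{dppd} has periodic solutions with nonconstant $\omega_1$, arbitrarily close to an equilibrium.
\end{theorem}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

\begin{remark}
Theorem \ref{th:nec} is a worst-case statement, and a particular network may converge without \eqref{cond}. The restriction comes from the derivative term $u_1=M\dot\omega$ in \eqref{ed}. If $\sigma=0$ and this term receives a weight $\varsigma_i\ge0$ at bus $i$, Appendix B applies unchanged with $\tau_i=\varsigma_iM_i$. Theorem \ref{th:main} then holds with $\varsigma_iM_i$ in place of $M_i$ in \eqref{cond}. In particular, deleting the term removes the restriction.
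\end{remark}

\begin{theorem}\label{th:rate}
Assume the hypotheses of Theorem \ref{th:main}. If $\sigma=0$, assume also that $M_i\rho_{d_i}<4$ for all $i$. Then every trajectory has the following properties.

1) $\|\dot z(t)\|=o(1/\sqrt t)$.

2) $\|\dot z(t)\|=o(1/t)$ if $\sigma=1$ and all $\beta_i>0$, or if $\sigma=0$ and the second inequality in \eqref{cond} is strict at all buses.

3) If all $f_{i,0}$ and $f_{i,2}$ are PLQ, then $\|\dot z(t)\|+\|z(t)-z(\infty)\|\le K_0e^{-ct}$. The exponent $c>0$ is independent of the initial state, while $K_0$ may depend on it.
\end{theorem}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

\begin{remark}
By \eqref{res} and $A\hat\theta-P^{\lim}\le u_3$, the same rates hold for the frequency deviation and for the violation of the constraints in \eqref{olc}. Statement 2 covers the setting of \cite{source}. Statement 3 covers the quadratic plus $l_1$ costs simulated there, and also piecewise linear tariffs when $\sigma=1$.
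\end{remark}

\section{Case Study}\label{sec:case}
\subsection{Test system}
We show analytically that the distinction between $\sigma=1$ and $\sigma=0$ matters under the hypotheses of \cite{source}. Take a path of $n$ buses with unit susceptances, line limits $\pm1$, $P^{in}=0$ and uniform damping $D$. Let $f_{i,0}=\beta d_i^2/2$, $f_{i,2}=|d_i|$ and $\Omega_i=[-1,1]$, where
\[1<\beta<2\kappa<2 .\]
Use the stepsizes of \cite{source}: $\rho_\eta=\rho_d=\rho_\theta=\rho_P=1$, $\rho_\mu=\rho_\nu=1/2$ and $M_i=2$. For $\sigma=1$ every trajectory converges. For $\sigma=0$, condition \eqref{cond} asks for $\beta\ge2\kappa+1/4$ and fails.

\subsection{Sustained oscillation}
Let $\sigma=0$. Near the origin the system is linear, with $\dot y=\kappa d$ and $p=0$. Consider the mode of $L$ with eigenvalue $\lambda=2-2\cos(\pi/n)$. For signals proportional to $e^{st}$, the controller gives $d=Y\omega$, where
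\[\frac1Y=\frac{s+\beta+\kappa/s}{1+2s}+\frac1{2s+2\lambda^2+\lambda^2/s}.\]
The swing equations require $Y+2s+D+\lambda/s=0$.

Put $s=\mathrm j\varpi$ with $\sqrt\lambda/2\le\varpi\le\sqrt\lambda$. As $n\to\infty$, uniformly on this interval,
\[\re(1/Y)\to\beta-2\kappa<0,\qquad \frac{\im Y}{\varpi}\to\frac1{\kappa+1/2}\in(0,1).\]
For large $n$, the function $\im Y+2\varpi-\lambda/\varpi$ is therefore negative at the left endpoint and positive at the right one. At one of its zeros, set $D=-\re Y>0$. Small multiples of this mode are periodic solutions of \eqref{dppd}, along which the frequency is never restored.

\section{Conclusion}
DPPD needs neither strong convexity nor stepsize restrictions in order to converge. On the linearized swing equations, its derivative feedback imposes the local condition \eqref{cond}, which is sufficient for every network and necessary in the worst case. Nonlinear power flows and time-varying injections are not covered by these results.

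\section*{Appendix}

\subsection{Proof of Lemma \ref{lem:pair}}
\begin{IEEEproof}
First let $a=a^\circ$ and $b=b^\circ$. On $[0,t]$, the range of $\hat a$ is a compact interval at whose endpoints $\varphi$ has subgradients. So $\varphi$ is Lipschitz on this interval. The interval contains $a$, which is an average of past values of $\hat a$. Thus $\varphi(a)$ is finite and locally absolutely continuous, and likewise $\varphi^*(b)$. Inequality \eqref{pair0}, without error term, follows from \eqref{gap}.

Put $T=\tau_a+\tau_b$. If $T=0$, then $\gamma=\Gamma=0$, and $\dot a\dot b\ge0$ by monotonicity. Let $T>0$. If $\tau_a>0$, convexity gives, almost everywhere,
\[\ddt\varphi(a)\le\frac{\varphi(\hat a)-\varphi(a)}{\tau_a}
=\hat b\dot a-\frac{G(a,\hat b)}{\tau_a}.\]
If $\tau_a=0$, then $\ddt\varphi(a)=\hat b\dot a$ and $G(a,\hat b)=0$. In both cases $\ddt\varphi(a)\le\hat b\dot a-G(a,\hat b)/T$. Adding the analogous bound for $\varphi^*(b)$ yields
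\[\dot\gamma\le T\dot a\dot b-\Gamma/T .\]
By \eqref{gap}, $\Gamma=\gamma+\tau_a\tau_b\dot a\dot b$. Therefore
\[\dot\gamma+\frac{\gamma+\Gamma}{2T}\le\Big(T-\frac{\tau_a\tau_b}{2T}\Big)\dot a\dot b .\]
The coefficient on the right is positive, which proves \eqref{pair1}.

In general, $a-a^\circ$ and $b-b^\circ$ are decaying exponentials or zero. This gives the error in \eqref{pair0}. For \eqref{pair1}, write
\[\dot a\dot b-\dot a^\circ\dot b^\circ=(\dot a-\dot a^\circ)\dot b+\dot a^\circ(\dot b-\dot b^\circ).\]
Integrate by parts to move the derivatives from $b$ and $a^\circ$ onto the exponentials. The result is $O(e^{-cs})$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:main}}
\begin{IEEEproof}
Fix an equilibrium $z^*$, and let $\Delta$ denote the deviation of a signal from its equilibrium value. Positive constants $K,c$ depend only on the system data. We write $r(t)=K_0e^{-ct}$, where $K_0$ may also depend on the trajectory and is uniform for $z^*$ in a bounded set. Constants may change from line to line. Put
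\begin{gather*}
\tau_i=(1-\sigma)M_i,\qquad \alpha_i=\tau_i\rho_{\mu_i},\\
\delta_i=\rho_{d_i}^{-1}-\tau_i/4,\qquad m_i=\beta_i-\tau_ik_i-\alpha_i^2/4 .
\end{gather*}
In both cases of the theorem, $\delta_i\ge0$ and $m_i\ge0$. Let $\xi=\omega+\sigma u_1$ and $\pi=\xi+v$. Then $\omega+u_1=\xi+\tau\dot\xi$.

1) By \eqref{ed}, the signal $x=d+\rho_d^{-1}\dot d$ has $x_i\in\Omega_i$. Variation of constants proves statement 1. In particular, $d$ is bounded.

2) We derive an energy identity, and apply it both to the signals and to their derivatives.

\emph{Network identity.} Put $q=A\hat\theta-P^{\lim}-u_3$. Componentwise, $p$ is a subgradient at $q$ of the indicator of $(-\infty,0]$. We have
\begin{gather*}
-\Delta d=u_1+D\omega+C\Delta P=u_2+L\Delta\hat\theta,\\
L\Delta v=\rho_\theta^{-1}\dot{\hat\theta}+A^T\Delta p,\qquad A\Delta\hat\theta=\Delta q+u_3 .
\end{gather*}
Multiply the first expression for $-\Delta d$ by $\xi$ and the second by $\Delta v$, and add. With \eqref{edual} and \eqref{egrid}, this gives
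\begin{equation}\label{net}
\dot E_0+R_0+\|u_2\|^2+\Delta q^T\Delta p+\Delta d^T\Delta\pi=0,
\end{equation}
where
\begin{align*}
2E_0={}&\omega^TM(I+\sigma D)\omega+\Delta P^T\rho_P^{-1}\Delta P\\
&+\Delta\hat\theta^T\rho_\theta^{-1}\Delta\hat\theta+\Delta\mu^T\rho_\mu^{-1}\Delta\mu+\Delta\nu^T\rho_\nu^{-1}\Delta\nu,\\
R_0={}&\omega^TD\omega+\sigma\|u_1\|^2+\|u_3\|^2 .
\end{align*}
Here $\Delta q^T\Delta p\ge0$ and $\|\Delta\pi\|\le K(\sqrt{R_0}+\|u_2\|+\sqrt{E_0})$. Since $d$ is bounded, $\dot E_0\le K_0(1+\sqrt{E_0})$. Monotonicity of the proximal map in \eqref{ey} also gives $\Delta y_i\dot y_i\le K_0|\Delta y_i|$. Thus $z$ grows at most linearly, and so do the signals introduced below.

\emph{Bus identity.} Fix a bus, omit its index, and write $u$ for its component of $u_2$. Put $w=\prox_{f_2}(d+y)$ and $g=\nabla f_0(d)-\beta d$. By \eqref{ed}, there is a continuous $\chi\in\partial f_1(x)$ with
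\begin{equation}\label{chi}
\rho_d^{-1}\dot d+\beta d+g+y+\chi=\xi+\tau\dot\xi+v .
\end{equation}
Since $\tau\dot v=\alpha u+\tau\dot u$, this reads
\begin{equation}\label{pi}
\pi+\tau\dot\pi=\rho_d^{-1}\dot d+\beta d+g+y+\chi+\alpha u+\tau\dot u .
\end{equation}
For $a\in\{w,g,d\}$, let $\tilde a$ be a solution of $\tilde a+\tau\dot{\tilde a}=a$. Define $h$ and $\zeta$ by
\[h+\tau\dot h=u+\tfrac14(\alpha+1)d,\qquad \zeta=y+\tau k\tilde w .\]
When $\tau=0$ these equations are algebraic. From $\dot y=k(d-w)$ we obtain
\begin{equation}\label{zeta}
\dot\zeta=k(d-\tilde w),\qquad \zeta+\tau\dot\zeta=y+\tau kd .
\end{equation}
Define $\tilde\chi$ by
\begin{equation}\label{split}
\pi=\zeta+\tilde g+\tilde\chi+m\tilde d+\delta\dot{\tilde d}+\tfrac14d+u+(\alpha-1)h .
\end{equation}
Applying $1+\tau\ddt$ to \eqref{split} and comparing with \eqref{pi} shows that $\tilde\chi+\tau\dot{\tilde\chi}=\chi$.

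Let $\psi=u+\frac12\Delta d-2\Delta h$. Equation \eqref{zeta} and the equations for $\tilde d$ and $h$ give, respectively,
\begin{gather*}
\Delta d\,\Delta\zeta=\ddt\tfrac{\Delta\zeta^2}{2k}+\tau k\Delta\tilde w^2+\Delta\tilde w\,\Delta y,\\
\Delta d\,(m\Delta\tilde d+\delta\dot{\tilde d})=\ddt\tfrac{(\delta+m\tau)\Delta\tilde d^2}2+m\Delta\tilde d^2+\delta\tau\dot{\tilde d}^2,\\
\Delta d\,\big(\tfrac14\Delta d+u+(\alpha-1)\Delta h\big)+u^2=\ddt(2\tau\Delta h^2)+\psi^2 .
\end{gather*}
Insert \eqref{split} and these identities into \eqref{net}. The result is
\begin{equation}\label{energy}
\dot E+R+\sum\nolimits_\ell\Delta a_\ell\,\Delta b_\ell=0,
\end{equation}
with the nonnegative quadratic forms
\begin{align*}
E&=E_0+\sum_i\Big(\frac{\Delta\zeta^2}{2k}+2\tau\Delta h^2+\frac{\delta+m\tau}2\Delta\tilde d^2\Big)_i,\\
R&=R_0+\sum_i\Big(\tau k\Delta\tilde w^2+\psi^2+m\Delta\tilde d^2+\delta\tau\dot{\tilde d}^2\Big)_i .
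\end{align*}
The pairs $(a_\ell,b_\ell)$ are the components of the following signals. Each has the form required in Lemma \ref{lem:pair}.
\[
\begin{array}{c|c|c|c}
(a,b)&(\hat a,\hat b)&\varphi&(\tau_a,\tau_b)\\\hline
(\tilde w,y)&(w,\,d+y-w)&f_2&(\tau,1/k)\\
(d,\tilde g)&(d,g)&f_0-\beta(\cdot)^2/2&(0,\tau)\\
(d,\tilde\chi)&(x,\chi)&f_1&(1/\rho_d,\tau)\\
(q,p)&(q,p)&\text{indicator}&(0,0)
\end{array}
\]

\emph{Differentiated identity.} The derivation of \eqref{energy} used only linear relations with constant coefficients. The time derivatives of the signals satisfy the same relations. Hence
\begin{equation}\label{energy1}
\dot E_1+R_1+\sum\nolimits_\ell\dot a_\ell\dot b_\ell=0,
\end{equation}
where $E_1,R_1$ are the forms $E,R$ evaluated on the derivatives. With the quantities of Lemma \ref{lem:pair}, set
\[S=E_1+\sum\nolimits_\ell c_{1\ell}\gamma_\ell,\qquad
W=R_1+\sum\nolimits_\ell c_{2\ell}(\gamma_\ell+\Gamma_\ell).\]
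Both are nonnegative and independent of $z^*$. Applying \eqref{pair1} to \eqref{energy1}, and \eqref{pair0} to \eqref{energy}, gives for $s\le t$
\begin{align}
S(t)+\int_s^tW&\le S(s)+r(s),\label{S}\\
E(t)+\int_s^tR&\le E(s)+K\int_s^tW+r(s).\label{E}
\end{align}

One regularity point arises if $\nabla f_0$ is not locally Lipschitz. At a bus with $\tau=0$, the signals $\dot d,g,\chi$ may then fail to be absolutely continuous. All other differentiations above remain valid almost everywhere. These three signals enter \eqref{split} through
\[\vartheta=\delta\dot d+g+\chi=\pi-y-md,\]
which is $C^1$. Inequality \eqref{S} needs only the lower bound for $\int\dot d\dot\vartheta$ obtained from $\dot d\dot\vartheta=\ddt(\delta\dot d^2/2)+\dot d\dot g+\dot d\dot\chi$ and \eqref{pair1}.

To justify that bound, keep $\vartheta$ fixed and replace $g$ in
\[\dot d=\rho_d[\prox_{f_1}(d-g(d)+\vartheta)-d]\]
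by smooth nondecreasing functions converging to it locally uniformly. The right side is nonincreasing in $d$. Hence $d,\dot d,\chi,d^\circ$ and $\gamma=\Gamma=\chi(x-d^\circ)$ converge uniformly on compact time intervals. So does the error term of Appendix A, which after integration by parts contains no derivative of $\chi$. The bound therefore passes to the limit.

\emph{Boundedness.} By \eqref{S}, $W$ is integrable. By \eqref{E}, $R$ is then integrable and $E(t)$ has a finite limit. Thus $P,\hat\theta,\mu,\nu,\zeta$ and the generator frequencies are bounded. If $\tau=0$, then $y=\zeta$. If $\tau>0$, then
\[\tau\dot{\tilde w}=\prox_{f_2}(d+\zeta-\tau k\tilde w)-\tilde w .\]
Monotonicity gives $\tau\ddt|\tilde w|\le|\prox_{f_2}(d+\zeta)|-|\tilde w|$. So $\tilde w$ and $y$ are bounded, which proves statement 2.

3) Append to $z$ the filter states $\tilde w,h,\tilde d$ of the buses with $\tau>0$. The extended state $Z$ is a bounded solution of an autonomous equation with continuous right side, and $E,R$ are continuous functions of $Z$. By the Arzel\`a--Ascoli theorem, each cluster point of $Z$ lies on a bounded solution defined on $\R$ and consisting of cluster points. Since $R$ is integrable, $R\equiv0$ on such a limiting solution.

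On this solution $\omega\equiv0$, so $u_1\equiv0$. Hence $P$ and $d=P^{in}-CP$ are constant. Also $u_3\equiv0$, so $\nu$ is constant. At a bus with $\tau=0$ we have $u=-\psi=0$. At a bus with $\tau>0$, the definitions give
\begin{equation}\label{h}
\tau\dot h=\Delta h+\psi+\tfrac14(\alpha-1)\Delta d .
\end{equation}
With $\psi=0$ and $d$ constant, the only bounded solution $h$ is constant. Then $u$ is constant, and it vanishes because $\mu$ is bounded. So $\mu$ and $L\hat\theta$ are constant. Since $\mathbf 1^T\rho_\theta^{-1}\dot{\hat\theta}=0$ by \eqref{eth}, $\hat\theta$ is constant as well.

Each $y_i$ is now a bounded solution of a scalar autonomous Lipschitz equation, and therefore converges. The filter states then converge too. The limit is an equilibrium and a cluster point of $Z$.

Choose this equilibrium as $z^*$. Then $E(t)\to0$, and every limiting solution has $E=R=0$. This fixes $\omega,P,\hat\theta,\mu,\nu,\zeta$ and $\tau\tilde w$ at their equilibrium values. It then fixes $d=P^{in}-CP$ and $y=\zeta-\tau k\tilde w$. Hence $z(t)\to z^*$.
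\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:nec}}
\begin{IEEEproof}
Take lines $(1,2)$, $(1,3)$ and $(2,4)$, with $B_{12}=1$, line limits $\pm1$ and $P^{in}=0$. Let $f_{i,2}=|d_i|$ at all buses. At bus $2$, take $M_2=0$, $f_{2,0}=0$ and $\Omega_2=[-1,1]$. At buses $i=3,4$, take $f_{i,0}=\beta_id_i^2/2+d_i$ and $\Omega_i=[0,1]$. Stepsizes not prescribed or chosen below equal $1$.

The origin is an equilibrium, so Assumption 2 holds. Near it, the conditions $\nu=0$ and $d_i=y_i=0$ for $i=3,4$ are invariant. The remaining equations are linear, with $\dot y_i=k_id_i$ for $i=1,2$. It suffices to find a complex solution proportional to $e^{st}$, with $s=\mathrm j\varpi$, $\varpi>0$ and $\omega_1\ne0$. Small multiples of its real part are the required solutions.

Put $Z_i=s/\rho_{d_i}+\beta_i+k_i/s$ and $Q=L\rho_\theta L$. The controller equations for the amplitudes reduce to
\begin{align}
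Z_id_i&=(1+M_is)\omega_i+v_i,&&i=1,2,\label{ph1}\\
0&=\frac{sv_i}{s+\rho_{\mu_i}}+d_i+\frac{(Qv)_i}s,&&i=1,\dots,4.\label{ph2}
\end{align}

\emph{Bus 1.} Set $d_1=1$. For $u\in\mathbb C$, let $v_1=(1+\rho_{\mu_1}/s)u$ and $\iota=-1-u$, and define $\omega_1$ by \eqref{ph1}. Consider
\[\Pi=\re(\omega_1-\bar v_1\iota)=\re\frac{Z_1+M_1(s+\rho_{\mu_1})u}{1+M_1s}+|u|^2 .\]
With $m_1,\delta_1$ as in Appendix B, completing the square gives
\[\min_u\Pi=\frac{m_1+M_1\delta_1\varpi^2}{1+M_1^2\varpi^2}.\]
By hypothesis $m_1<0$ or $\delta_1<0$. We may therefore fix $\varpi>0$ such that $\Pi<0$ on an open set of values of $u$.

Choose $u$ in this set with $\re(\bar\omega_1\iota)\ne0$. This is possible, for otherwise the rational function $\omega_1/\iota$ of $u$ would be purely imaginary on an open set, hence constant. Then $\omega_1$ would vanish at $u=-1$, that is, $Z_1+1+\rho_{\mu_1}/s=0$. But the real part of this number is $\beta_1+1>0$.

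\emph{The central line.} For real $X$, provisionally put $d_2=\iota$ and $\omega_2=-v_1+\mathrm jX\iota$. Define
\begin{equation}\label{Y}
P_{12}=\frac{\omega_1-\omega_2}s,\quad
Y_1=-\frac{1+P_{12}}{\omega_1},\quad
Y_2=\frac{P_{12}-d_2}{\omega_2}.
\end{equation}
We have $\re(\bar\omega_1P_{12})=\re(\bar\omega_2P_{12})$. This number is affine in $X$, with slope $-\re(\bar\omega_1\iota)/\varpi\ne0$. Since $\Pi<0$, we can fix $X$ with $\omega_2\ne0$ and
\[-\re(\bar v_1\iota)<\re(\bar\omega_1P_{12})<-\re\omega_1 .\]
These inequalities say that $\re Y_2>0$ and $\re Y_1>0$. For $i=1,2$, choose $0<D_i<\re Y_i$ and put $Y_i'=Y_i-M_is-D_i$. Then choose $B_{i,i+2}>0$ so small that
\begin{equation}\label{open}
\re(1/Y_i')>0,\qquad \im(1/Y_i')<\varpi/B_{i,i+2}.
\end{equation}

\emph{The virtual network.} The matrix $Q$ is now fixed. It is real, symmetric and positive semidefinite, with kernel spanned by $\mathbf 1$. Set $\rho_{\mu_i}=\varrho$ for $i=2,3,4$. With $v_1$ prescribed, equations \eqref{ph2} for $i=1,3,4$ form a linear system for $v_2,v_3,v_4$. At $\varrho=\infty$ it is equivalent to
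\[Qv=s\iota\,(1,-1,0,0)^T .\]
This system is nonsingular, and its solution has $v_1-v_2=s\Lambda\iota$ for a real number $\Lambda$. Choose $\rho_{d_2},k_2>0$ such that $Z_2=\mathrm j(X-\varpi\Lambda)$.

For large finite $\varrho$, solve the three equations for $v$. Define $d_2$ by \eqref{ph2} and $\omega_2$ by \eqref{ph1}. All controller equations now hold exactly. As $\varrho\to\infty$, we have $d_2\to\iota$ and $\omega_2\to-v_1+\mathrm jX\iota$. Hence \eqref{open} remains true for some finite $\varrho$, with \eqref{Y} and $Y_i'$ recomputed from the exact values.

\emph{The outer buses.} For $i=1,2$, define real numbers $M_{i+2},D_{i+2}$ by
\[M_{i+2}s+D_{i+2}=\big(1/Y_i'-s/B_{i,i+2}\big)^{-1}.\]
Both are positive by \eqref{open}. Put
\[P_{i,i+2}=Y_i'\omega_i,\qquad \omega_{i+2}=\frac{P_{i,i+2}}{M_{i+2}s+D_{i+2}}.\]
Together with \eqref{Y}, these relations give \eqref{swing} at every bus and on every line. Finally, choose $\rho_{d_3},\rho_{d_4}$ small and $\beta_3,\beta_4$ large, so that \eqref{cond} holds at buses $3$ and $4$. This does not affect the solution, since $d_3=d_4=0$.
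\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:rate}}
\begin{IEEEproof}
We keep the notation of Appendix B. Now all $\delta_i>0$. Write $U\lesssim V$ for $U(t)\le K(V(t)+r(t))$. By \eqref{S},
\begin{equation}\label{tail}
\sup_{s\ge t}S(s)+\int_t^\infty W\lesssim S(t).
\end{equation}
From $\dot d=\dot{\tilde d}+\tau\ddot{\tilde d}$ and $\dot y=\dot\zeta-\tau k\dot{\tilde w}$, we get $\|\dot z\|^2\le K(S+W)$. With \eqref{speed}, this gives
\begin{equation}\label{point}
\|\dot z(t+1)\|^2\le K\int_t^{t+1}\|\dot z\|^2\lesssim S(t).
\end{equation}

\emph{Load velocities.} Put $H(t)=\int_t^\infty\|\dot d\|^2$. At a bus with $\tau>0$, the terms $\delta\tau\dot{\tilde d}^2$ in $R$ and $\delta\tau\ddot{\tilde d}^2$ in $W$ give $\dot d_i^2\le K(R+W)$. At a bus with $\tau=0$, use
\begin{equation}\label{du}
\dot d=-\dot u_1-D\dot\omega-C\dot P .
\end{equation}
There either $\sigma=1$ and $\|\dot u_1\|^2\le W$, or $M_i=0$ and the $i$th component of $u_1$ vanishes. Also $\|\dot\omega\|^2\le KW$ and $\|\dot P\|^2\le KR$. So the same bound holds. If all $m_i>0$, the terms $m\dot{\tilde d}^2$ in $W$ improve it to $\|\dot d\|^2\le KW$. By \eqref{E} and \eqref{tail},
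\begin{equation}\label{H}
H\lesssim E+S,\qquad\text{and}\quad H\lesssim S\ \text{ if all }m_i>0 .
\end{equation}

\emph{Angle and flow velocities.} For $\tau>0$, differentiate \eqref{h} and multiply by $\dot h$. Young's inequality gives
\[\dot h^2\le\ddt(\tau\dot h^2)+\big(\dot\psi+\tfrac14(\alpha-1)\dot d\big)^2 .\]
Since $\tau\dot h^2\le S$ and $\dot\psi^2\le W$, we get $\int_t^\infty\dot h^2\lesssim H+S$. We have $\dot u=\dot\psi-\dot d/2+2\dot h$ at such a bus, and $\dot u=-\dot\psi$ when $\tau=0$. Moreover, $\dot{\hat\theta}$ is determined by $L\dot{\hat\theta}=-\dot u_2-\dot d$ and $\mathbf 1^T\rho_\theta^{-1}\dot{\hat\theta}=0$.

For the flows, \eqref{du} gives
\[\|C\dot P\|^2=-\ddt(u_1^TC\dot P)+u_1^TC\ddot P-(\dot d+D\dot\omega)^TC\dot P .\]
Here $|u_1^TC\dot P|\le KS$ and $\|u_1\|^2+\|\ddot P\|^2\le KW$. The matrix $C$ is injective on the range of $\rho_PC^T$, which contains $\dot P$. Combining these facts with Young's inequality,
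\begin{equation}\label{primal}
\int_t^\infty\big(\|\dot{\hat\theta}\|^2+\|\dot P\|^2\big)\lesssim H+S .
\end{equation}

\emph{Dual velocities.} Consider the proximal augmented Lagrangian (cf.\ \cite{dhingra})
\begin{align*}
\mathcal L={}&f_0(d)+\operatorname{env}_{f_2}(d+y)-\tfrac12\|y\|^2\\
&+\mu^Tu_2+\tfrac12\|u_2\|^2+\tfrac12\|p\|^2-\tfrac12\|\nu\|^2 .
\end{align*}
It is $C^1$, convex in $(d,\hat\theta)$ and concave in $(y,\mu,\nu)$. At every equilibrium it equals the optimal value $\mathcal L^*$. By \eqref{dppd} and \eqref{chi},
\begin{gather*}
\nabla_{(y,\mu,\nu)}\mathcal L=(k^{-1}\dot y,\rho_\mu^{-1}\dot\mu,\rho_\nu^{-1}\dot\nu),\qquad
\nabla_{\hat\theta}\mathcal L=-\rho_\theta^{-1}\dot{\hat\theta},\\
\nabla_d\mathcal L=k^{-1}\dot y-\rho_d^{-1}\dot d-\chi+\omega+u_1 .
\end{gather*}
For the pair $(d_i,\tilde\chi_i)$ we have $\Gamma\ge\chi_i(x_i-d_i^\circ)$, so $\chi^T\dot d\lesssim W$. Using \eqref{res} and Young's inequality, we obtain
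\begin{equation}\label{lag}
c\|\dot z\|^2\le\dot{\mathcal L}+K\big(\|\dot d\|^2+\|\dot{\hat\theta}\|^2+\|\dot P\|^2+W+r\big).
\end{equation}
Concavity, convexity and statement 1 of Theorem \ref{th:main} give, in turn,
\begin{align*}
\mathcal L(z)+K\|\dot z\|\|\Delta z\|&\ge\mathcal L(d,\hat\theta,y^*,\mu^*,\nu^*)\\
&\ge\mathcal L^*-\chi^{*T}\Delta d\ge\mathcal L^*-r .
\end{align*}
Since $\mathcal L(z(t))\to\mathcal L^*$, integrating \eqref{lag} and using \eqref{primal} yields
\begin{equation}\label{all}
\int_t^\infty\|\dot z\|^2\lesssim\|\dot z\|\|\Delta z\|+H+S .
\end{equation}

\emph{A differential inequality.} At a bus with $\tau>0$, each $a\in\{\dot\zeta,\dot h,\dot{\tilde d}\}$ has $a+\tau\dot a$ equal to a linear function of $\dot z$. Hence
\[\int_t^\infty a^2\le\tau a(t)^2+K\int_t^\infty\|\dot z\|^2,\qquad a(t)^2\le KS(t).\]
The other terms of $S$ are at most $K(\|\dot z\|^2+W)$. Fix $r>0$ large enough for all the preceding estimates, and put
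\[N=\|\dot z\|^2+S+r,\qquad \Phi(t)=\int_t^\infty N .\]
From \eqref{tail} and \eqref{all},
\begin{equation}\label{Phi}
\Phi\le K\big(\|\dot z\|\|\Delta z\|+H+S+r\big)<\infty .
\end{equation}
Averaging \eqref{S} over $s\in[t/2,t]$ and using \eqref{point} gives
\begin{equation}\label{last}
S(t)+\|\dot z(t+1)\|^2\le K\,\Phi(t/2)/t .
\end{equation}

1) Since $\Phi(t)\to0$, statement 1 follows from \eqref{last}.

2) Here all $m_i>0$. Take $z^*=z(\infty)$. Then $\Delta z\to0$ and $S\to0$, so \eqref{H} and \eqref{Phi} give $\Phi=o(\sqrt N)$. Thus $\ddt(1/\Phi)=N/\Phi^2\to\infty$, and $\Phi=o(1/t)$. Statement 2 follows from \eqref{last}.

3) For PLQ costs, $F$ is piecewise affine. At each time $t$, apply the estimates with $z^*$ an equilibrium nearest to $z(t)$. These equilibria lie in a bounded set, so one function $r$ serves for all of them. By statement 1 and \eqref{rob}, $\|\Delta z\|\le K\|\dot z\|$ for large $t$. The equations for $\zeta,h,\tilde d$ give $E\le K(\|\Delta z\|^2+S)$. Therefore \eqref{H} and \eqref{Phi} imply
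\[\Phi\le KN=-K\dot\Phi\]
for large $t$, with $K$ depending only on the system data. So $\Phi$ decays exponentially at a rate independent of the initial state. By \eqref{last}, so does $\dot z$, and integration gives statement 3.
\end{IEEEproof}

\end{document}
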